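\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[noend,boxed]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Quadratic-Time Approximation Schemes for\\ Weighted Correlation Clustering without Induced Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted correlation clustering with probability constraints is APX-hard, even under the triangle inequality. We show that this hardness depends on the presence of one structure: bounded-degree expanders induced in the \emph{majority graph}, whose edges are the pairs that are more similar than different. We give a randomized combinatorial algorithm that returns a $(1+\eps)$-approximation on every instance. For fixed $\eps$, its expected running time is $O(n^2)$ on every class of instances without such expanders. The degrees of the majority graph and the number of clusters are unrestricted. In particular:
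\begin{itemize}
\item Under probability constraints, there is an $O(n^2)$-time approximation scheme whenever the majority graph excludes a fixed induced minor. This covers Cluster Editing on cographs, chordal graphs, $P_t$-free graphs and string graphs. For classes given by finitely many forbidden induced subgraphs we obtain a complete dichotomy: the weighted problem has such a scheme or is APX-hard.
\item Under probability and triangle inequality constraints, there is an $O(n^2)$-time approximation scheme for weights obtained by truncating a doubling, minor-free or fixed-dimensional hyperbolic metric. The problem is APX-hard for Euclidean metrics of unbounded dimension.
\end{itemize}
\end{abstract}

\section{Introduction}

An instance of weighted correlation clustering is a set $V$ of $n$ vertices with a similarity $w^+_{uv}\ge0$ and a difference $w^-_{uv}\ge0$ for every unordered pair $uv$. A clustering $C$ is a partition of $V$ into any number of clusters. It pays $w^-_{uv}$ for each pair that it joins and $w^+_{uv}$ for each pair that it separates. We write $\cost(C)$ for the total and $\OPT$ for its minimum.

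All instances in this paper satisfy the \emph{probability constraints} $w^+_{uv}+w^-_{uv}=1$. Weights in $\{0,1\}$ give the Cluster Editing problem. The \emph{triangle inequality constraints} require in addition that $w^-$ be a pseudometric. They hold in Clustering Aggregation \citep{GMT}, and whenever $w^-_{uv}=\min\{1,\dist(u,v)\}$ for points of a metric space.

Neither set of constraints yields an approximation scheme on its own, unless P${}={}$NP. It is therefore natural to ask which instances can be clustered almost optimally, and whether this can be done in the time needed to read the weights. Instances that come from geometry are the first candidates. They are neither sparse nor dense: they can have many clusters, of very different sizes, that overlap at every scale.

Our answer is stated in terms of the \emph{majority graph} $M$, which has vertex set $V$ and an edge $uv$ whenever $w^+_{uv}>w^-_{uv}$. For a graph $G$, an integer $d$ and a real $\zeta>0$, let $k_G(d,\zeta)$ be the least $k\ge1$ with the following property:
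\begin{quote}
Every nonempty induced subgraph $H$ of $G$ with maximum degree at most $d$ has a nonempty set $U$ of at most $k$ vertices such that at most $\zeta|U|$ edges of $H$ leave $U$.
\end{quote}
We call a class of graphs \emph{expander-free} if $k_G(d,\zeta)$ is bounded over the class for each fixed $d$ and $\zeta$. A class fails this condition exactly when its members contain induced subgraphs of one fixed degree bound in which all sets, up to arbitrarily large sizes, expand at one fixed rate. The condition places no explicit restriction on subgraphs of large degree.

\subsection{Related works}

\citet{BBC} introduced correlation clustering, and \citet{CGW} proved it APX-hard on complete graphs. Clustering Aggregation is APX-hard already for three input clusterings \citep{BDDJ}.

\citet{ACN} analyzed pivoting on the majority graph. They obtained factor $5$ under probability constraints and factor $2$ with the triangle inequality added. \citet{CMSY} reached $2.06$ and $1.5$ by rounding a linear program, and reduced weighted instances to unweighted ones. \citet{OZ}, whose paper is our starting point, obtained $3$ and $1.6$ in $O(n^2)$ time with the combinatorial algorithm \textsc{QuickCluster}.

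The cluster LP of \citet{CCLLNV} led to factor $1.485+\eps$, which \citet{GS} lowered to $1.3865+\eps$. The best general factor known to us is $4/3-10^{-63}$ \citep{AK}. For Clustering Aggregation a factor of $1.21$ has recently been obtained \citep{Online}.

Approximation schemes are known when the number of clusters is fixed \citep{GG,KS}, and for Cluster Editing on planar graphs \citep{BGW}. Exact algorithms are out of reach even on very restricted dense classes: Cluster Editing is NP-hard on cographs \citep{LLL}. The planar scheme of \citet{KMZ} concerns a different objective, in which non-adjacent pairs are free.

We use several ideas from earlier work. Extracting reliable cores from a constant-factor solution, and discarding edges whose ends have very different degrees, are the two parts of the preclustering method \citep{CLLN,CCLLNV}. Cutting an instance into dense pieces and solving each with additive error was used for unit disk graphs by \citet{JKLS}. \citet{RWZ} give a general framework that covers both sparse and dense maximization problems. For bounded-degree classes our condition is known as uniform local amenability \citep{Elek}, and the greedy partition that we use there appears in \citet{HKNO}.

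\subsection{Our Contributions}

Our main result, Theorem~\ref{thm:main}, is one algorithm that has expected cost at most $(1+\eps)\OPT$ on every instance and runs in expected time $O(n^2)$ on every expander-free class of majority graphs. It reads only the weights. It needs no embedding, no geometric representation and no knowledge of the class. Table~\ref{tab} lists some consequences.

\begin{table}[h]
\centering
\caption{Approximation factors for some instances covered by this paper. The middle column is the best polynomial-time factor known to us for the whole family.}
\label{tab}
\smallskip
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Instances} & \textsc{QuickCluster}, & \textbf{Previous} & \textbf{This paper},\\
 & $O(n^2)$ time & \textbf{best} & $O(n^2)$ time\\ \hline
Majority graph excludes an induced minor & $3$ & $\approx4/3$ & $1+\eps$\\ \hline
Majority graph is a ball graph in $\mathbb R^D$ & $3$ & $\approx4/3$ & $1+\eps$\\ \hline
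Truncated doubling metric & $1.6$ & $\approx4/3$ & $1+\eps$\\ \hline
Truncated minor-free metric & $1.6$ & $\approx4/3$ & $1+\eps$\\ \hline
\end{tabular}
\end{table}

The new ingredient is a partition lemma (Lemma~\ref{lem:partition}) that transfers non-expansion from constant degree to every degree. It cuts a graph of maximum degree $\Delta$ from an expander-free class into parts of $O(\Delta)$ vertices, at the price of an arbitrarily small multiple of $\Delta$ edges per vertex. The proof partitions a sparse random induced subgraph. It then uses sample compression, in the sense of \citet{LW}, to show that the same partition works for the edges that were not sampled.

In Section~\ref{sec:lower} we show that expander-freeness is the exact boundary for all classes defined by finitely many forbidden induced subgraphs. We do not prove this converse for arbitrary hereditary classes. The constants hidden in our running times are very large.

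\section{Our Clustering Algorithm}\label{sec:alg}

Put $g_{uv}=w^+_{uv}-w^-_{uv}\in[-1,1]$. For disjoint sets $A$ and $B$, let $g(A,B)$ be the sum of $g$ over the pairs between them, and let $g(A)$ be the sum over the pairs inside $A$. The same notation is used for $w^+$ and $w^-$. With $\gain(C)=\sum_{Q\in C}g(Q)$ we have
\begin{equation}\label{eq:gain}
\cost(C)=w^+(V)-\gain(C).
\end{equation}
Only edges of $M$ have positive $g$. Hence splitting a cluster lowers the gain by at most the number of edges of $M$ that become separated.

Fix $0<\eps\le1$ and set
\[
\eta=10^{-6}\eps,\qquad q=\lceil100/(\eta\eps)\rceil,\qquad \Lambda=q^{2q},\qquad \delta=1/(q\Lambda).
\]
Arithmetic operations on weights have unit cost.

The algorithm begins with a clustering $C_0$ from \textsc{QuickCluster}. That procedure repeatedly picks a uniformly random remaining vertex $p$ and clusters each other remaining vertex $u$ with it, independently, with probability $w^+_{pu}$. It takes $O(n^2)$ time and satisfies $E[\cost(C_0)]\le3\,\OPT$ \citep[Theorem~2]{OZ}.

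Let $c(v)$ be the amount that $C_0$ pays on pairs containing $v$, and let $c(Q)=\sum_{v\in Q}c(v)$. Thus $\sum_{Q\in C_0}c(Q)=2\cost(C_0)$. A cluster $Q\in C_0$ is \emph{solid} if $c(Q)\le\eta|Q|^2$. The \emph{core} of a solid cluster is
\[
K=\{v\in Q: c(v)\le|Q|/100\}.
\]
Let $F$ be the set of vertices in no core, let $G=M[F]$, and let $m$ be the number of edges of $G$.

Each $v\in F$ has a \emph{prize} $o_v$, the maximum of $0$ and the values $g(v,K)$ over all cores $K$. A \emph{selection} in $B\subseteq F$ is a family $P$ of disjoint subsets of $B$. Its value is
\[
\Phi_B(P)=\sum_{T\in P}g(T)+\sum_{v\in B\setminus\bigcup P}o_v.
\]
A selection in $F$ is \emph{completed} to a clustering as follows. Its sets and the cores become clusters. Each unselected $v\in F$ with $o_v>0$ joins a core that attains its prize, and the other unselected vertices become singletons.

Finally, we group the non-isolated vertices of $G$ by degree. Choose $\theta$ uniformly from $\{0,\dots,q-1\}$, and put $v$ in the \emph{band} $V_i$ with
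\[
i=\Big\lfloor\big(\lfloor\log_{q^2}\deg_G v\rfloor+\theta\big)/q\Big\rfloor.
\]
Let $\Delta_i$ be the largest $G$-degree in $V_i$. Degrees in one band differ by a factor of at most $\Lambda$, so
\begin{equation}\label{eq:bands}
\sum_i|V_i|\Delta_i\le2\Lambda m.
\end{equation}
Algorithm~\ref{alg} combines these steps with the subroutines of Lemmas~\ref{lem:partition} and~\ref{lem:dense}.

\begin{algorithm}[h]
run \textsc{QuickCluster} to obtain $C_0$\;
compute the cores, the graph $G$, the prizes and the bands\;
\For{each nonempty band $V_i$}{
  partition $G[V_i]$ by Lemma~\ref{lem:partition}, with parameters $\Delta_i$ and $\delta$\;
  \For{each part $B$}{
    find a selection $P_B$ in $B$ by Lemma~\ref{lem:dense}, with $\xi=\delta/\lceil|B|/\Delta_i\rceil$\;
  }
}
\Return the completion of $\bigcup_BP_B$\;
\caption{Pseudocode of \textsc{SampleCluster}.}
\label{alg}
\end{algorithm}

We first prove the partition lemma, which is a statement about graphs alone.

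\begin{lemma}\label{lem:partition}
For every $0<\delta<1/2$ there are $d$, $\zeta>0$ and a randomized algorithm with the following property. Given a graph $H$ on $N$ vertices and an upper bound $\Delta\ge1$ on its degrees, it partitions the vertices so that
\begin{enumerate}
\item every part has at most $k\Delta$ vertices, where $k=k_H(d,\zeta)$;
\item at most $2\delta N\Delta$ edges join different parts.
\end{enumerate}
Its expected running time is $O(N^2)$, with a constant depending only on $\delta$ and $k$.
\end{lemma}

\begin{proof}
If $N\le\Delta$, return a single part. Otherwise fix an integer $J\ge2$ with $eJe^{-\delta J/8}\le1/8$, and put
\[
r=\Big\lceil\frac{8N}{\delta\Delta}\Big\rceil\le\frac{9N}{\delta\Delta},\qquad t=Jr.
\]
We describe one trial. Any partition that it produces satisfies the first condition. We check the second condition directly and repeat until it holds. It suffices to show that a trial succeeds with probability at least $5/8$.

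\emph{Step 1: pivots.} Draw $r$ independent uniform vertices, called pivots. Let $x(v)$ be the first pivot adjacent to $v$, if there is one. Let $E'$ be the set of edges $uv$ for which both $x(u)$ and $x(v)$ are defined. Since $ye^{-y}\le1$,
\[
E\big[|E(H)\setminus E'|\big]\le\sum_v\deg(v)\,e^{-r\deg(v)/N}\le N^2/r\le\delta N\Delta/8.
\]
So, except with probability $1/8$,
\begin{equation}\label{eq:uncovered}
|E(H)\setminus E'|\le\delta N\Delta.
\end{equation}
If $|E'|\le\delta N\Delta$, the trial produces the partition into singletons, which succeeds whenever \eqref{eq:uncovered} holds. From now on assume $|E'|>\delta N\Delta$.

\emph{Step 2: a sparse induced subgraph.} Draw $t$ independent uniform edges $u_jv_j$ from $E'$. Put
\[
Z_j=\{x(u_j),u_j,v_j,x(v_j)\},\qquad S=\bigcup_jZ_j,\qquad \lambda(z)=|\{j:z\in Z_j\}|.
\]
Each $Z_j$ induces a connected subgraph, and $|S|\le4t$.

The expected number of edges between two pivots is at most $r^2\Delta/N\le9r/\delta$. Now condition on the pivots. For a fixed vertex $z$, a sampled edge has an end adjacent to $z$ with probability at most
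\[
\Delta^2/|E'|\le\Delta/(\delta N)\le p,\qquad\text{where } p=9/(\delta^2r).
\]
Every other edge of $H[S]$ is a sampled edge, or joins an end of a sampled edge to a pivot or to an end of another sampled edge. The expected number of these edges is at most $t+2t(r+2t)p$. Moreover, $z\in Z_j$ implies that $u_jv_j$ has an end adjacent to $z$. Hence $\Pr[z\in Z_j]\le p$, and
\[
E\Big[\sum_z\lambda(z)^2\Big]=\sum_{j,j'}E\big[|Z_j\cap Z_{j'}|\big]\le4t+4t^2p.
\]
As $tp=9J/\delta^2$, all these expectations are at most $t$ times a function of $\delta$. By Markov's inequality there is a constant $A=A(\delta)$ such that, with probability at least $7/8$, either the trial ends in Step 1 or
\begin{equation}\label{eq:sparse}
|E(H[S])|\le At\qquad\text{and}\qquad\sum_z\lambda(z)^2\le At.
\end{equation}
Abandon the trial if \eqref{eq:sparse} fails.

\emph{Step 3: breaking up the sample.} Put
\[
\sigma=\delta^2/(4A),\qquad d=\lceil4A/\sigma\rceil,\qquad\zeta=\sigma/8.
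\]
Let $X$ initially contain the vertices of degree more than $d$ in $H[S]$, and remove them. There are at most $2At/d\le\sigma t/2$ of them.

While vertices remain, find a smallest nonempty connected set $U$ that at most $\zeta|U|$ edges leave in the remaining graph. Add its remaining neighbors to $X$, and remove them together with $U$. The remaining graph is an induced subgraph of $H$ of maximum degree at most $d$. If a set has the required edge boundary, then so does one of its components. Therefore $|U|\le k$.

At the end, every component of $H[S]-X$ has at most $k$ vertices, and $|X|\le\sigma t/2+\zeta|S|\le\sigma t$. Say that sample $j$ \emph{survives} if $Z_j\cap X=\emptyset$. By the Cauchy--Schwarz inequality, the number of samples that do not survive is at most
\begin{equation}\label{eq:dead}
\sum_{z\in X}\lambda(z)\le\sqrt{\sigma t\cdot At}=\delta t/2.
\end{equation}

\emph{Step 4: extending the partition.} Every index set $I\subseteq\{1,\dots,t\}$ defines a partition $\Pi_I$ of $H$. First group the pivots by the equivalence relation generated by $x(u_j)\sim x(v_j)$ for $j\in I$. Then put two vertices in the same part if their pivots are in the same group. Vertices without a pivot are singletons. The trial produces $\Pi=\Pi_I$ for the set $I$ of surviving samples.

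A surviving $Z_j$ lies in one component of $H[S]-X$, so each group has at most $k$ pivots. Each pivot equals $x(v)$ for at most $\Delta$ vertices $v$. This proves the first condition.

The partition $\Pi$ depends on the samples, so \eqref{eq:dead} does not by itself bound the number of edges that it cuts. However, by passing to a spanning forest on the pivots, we can write $\Pi=\Pi_I$ for a set $I$ with $|I|\le r$. There are at most $(et/r)^r=(eJ)^r$ such sets.

Fix one of them, and condition on the pivots and on the samples indexed by it. This determines $\Pi_I$. Suppose that $\Pi_I$ cuts more than a $2\delta$ fraction of $E'$. At least $t/2$ samples are still independent and uniform, so the expected number of them that $\Pi_I$ cuts is at least $\delta t$. By the Chernoff bound, it cuts at most $\delta t/2$ of them with probability at most $e^{-\delta t/8}$. The probability that this happens for some $I$ is at most
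\[
(eJe^{-\delta J/8})^r\le1/8.
\]

The partition $\Pi$ cuts no surviving sample, so by \eqref{eq:dead} it cuts at most $\delta t/2$ samples. Outside the three exceptional events it therefore cuts at most $2\delta|E'|\le\delta N\Delta$ edges of $E'$. Together with \eqref{eq:uncovered}, this proves the second condition.

For fixed $\delta$ we have $r,t=O(N)$, so Steps 1, 2 and 4 take $O(N^2)$ time. Step 3 makes at most $|S|$ searches. Each one enumerates connected sets in order of size and stops by size $k$. A graph of maximum degree $d$ on at most $|S|$ vertices has $O(|S|)$ such sets, for fixed $d$ and $k$. The algorithm never needs to know $k$.
\end{proof}

Parts of size $O(\Delta)$ are small enough that an additive approximation on each part suffices. We use the following result of \citet{MS}, in the form given by \citet[Theorem~7]{KS}. Consider $b$ variables over a fixed finite domain, and an objective with one term for each pair of variables, taking values in $\{0,1/s,\dots,1\}$ for a fixed $s$. For every fixed $\gamma>0$, a randomized $O(b^2)$-time algorithm finds, with constant probability, an assignment within $\gamma b^2$ of the optimum.

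\begin{lemma}\label{lem:dense}
For fixed $0<\xi<1$ and any $B\subseteq F$, one can find in $O(|B|^2)$ time a random selection in $B$ whose expected value is at least $\max_P\Phi_B(P)-\xi|B|^2$.
\end{lemma}

\begin{proof}
Let $b=|B|$; the case $b=1$ is trivial. Unselecting a vertex whose prize is at least $b$ never lowers the value. We may therefore cap the prizes at $b$, solve the capped problem, and then unselect the vertices whose prizes were capped.

Prizes are nonnegative, so discarding all sets with fewer than $\xi b/2$ vertices loses at most $\xi b^2/4$. At most $2/\xi$ sets remain. Describe such a selection by labels $\ell_v\in\{0,\dots,\lfloor2/\xi\rfloor\}$, where $0$ means unselected. Its value is the sum over pairs $uv$ of
\[
g_{uv}\mathbf 1[\ell_u=\ell_v\ne0]+\frac{o_u\mathbf 1[\ell_u=0]+o_v\mathbf 1[\ell_v=0]}{b-1}\in[-1,4].
\]
Round these terms to the nearest multiples of $\xi/4$, which loses at most $\xi b^2/8$. After shifting and scaling, apply the cited result with error $\xi b^2/4$ in the original units. Keep the best of enough repetitions to make the failure probability at most $\xi/10$. A failure loses at most $5b^2/2$. The total expected loss is less than $\xi b^2$.
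\end{proof}

The next lemma shows that the cores can be fixed in advance and that the vertices attached to them hardly interact. It adapts the atoms of \citet{CLLN} and \citet{CCLLNV} to weighted instances. Fix an optimal clustering $C^*$, and let $P^*$ consist of its clusters that meet no core. Then $P^*$ is a selection in $F$.

\begin{lemma}\label{lem:cores}
We have $m\le2\cost(C_0)/\eta$. Moreover, the completion $C$ of any selection $P$ in $F$ satisfies
\[
\cost(C)\le\OPT+\Phi_F(P^*)-\Phi_F(P)+10^5\eta\cost(C_0).
\]
\end{lemma}

\begin{proof}
Let $K$ be the core of a solid cluster $Q$. By definition,
\begin{equation}\label{eq:fringe}
|Q\setminus K|\le100\,c(Q)/|Q|\le|Q|/100.
\end{equation}
Consequently $w^+(K,V\setminus K)\le c(Q)+|Q||Q\setminus K|\le101\,c(Q)$, and every $v\in K$ satisfies
\begin{equation}\label{eq:core}
w^-(v,K\setminus\{v\})+w^+(v,V\setminus K)\le c(v)+|Q\setminus K|\le|K|/40.
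\end{equation}

Each edge of $G$ that $C_0$ separates costs more than $1/2$, so there are at most $2\cost(C_0)$ such edges. A cluster $Q$ that is not solid contains at most $|Q|^2/2\le c(Q)/(2\eta)$ edges of $G$. By \eqref{eq:fringe}, a solid one contains at most $|Q\setminus K|^2/2\le c(Q)/2$. Summing gives $m\le(2+1/\eta)\cost(C_0)$, which proves the first claim.

We next show that $C^*$ keeps each core together and distinct cores apart. By optimality, $g(T_1,T_2)\ge0$ for every split of a cluster of $C^*$ into $T_1$ and $T_2$. If $T\in C^*$ meets a core $K$, then this fact and \eqref{eq:core} give
\[
|T\cap K|\,|T\setminus K|\le2w^+(T\cap K,T\setminus K)\le|T\cap K|\,|K|/20.
\]
Thus $|T\setminus K|\le|K|/20$.

Suppose that no cluster of $C^*$ contains more than two thirds of $K$. Making $K$ a cluster of its own joins at least $|K|^2/6$ new pairs. By \eqref{eq:core}, the gain rises by at least
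\[
|K|^2/6-2w^-(K)-w^+(K,V\setminus K)\ge|K|^2/6-|K|^2/40>0,
\]
a contradiction. So some $T\in C^*$ contains more than two thirds of $K$. If $v\in K\setminus T$, moving $v$ to $T$ raises the gain by at least
\[
|T\cap K|-2w^-(v,K\setminus\{v\})-|T\setminus K|-|K\setminus T|-w^+(v,V\setminus K)>|K|/3-|K|/10>0.
\]
Hence $K\subseteq T$. Two cores in one cluster would each have at most a twentieth of the size of the other, which is impossible.

Now let $U$ be disjoint from $K$ with $g(K,U)\ge0$. Then
\[
|U|\le2w^+(K,V\setminus K)/|K|\le205\,c(Q)/|Q|,
\qquad\text{so}\qquad
|g(U)|\le|U|^2/2\le\tfrac12\,205^2\eta\,c(Q).
\]
If one such set is chosen for each core, the values $|g(U)|$ sum to at most $L=5\cdot10^4\eta\cost(C_0)$.

The set $U$ attached to a core $K$ satisfies $g(K,U)\ge0$ both in $C^*$, by optimality, and in $C$, by construction. Since $g(K\cup U)=g(K)+\sum_{v\in U}g(v,K)+g(U)$, we obtain
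\[
\gain(C^*)\le\sum_Kg(K)+\Phi_F(P^*)+L,\qquad
\gain(C)\ge\sum_Kg(K)+\Phi_F(P)-L.
\]
The second claim follows from \eqref{eq:gain}.
\end{proof}

It remains to control the loss from separating the bands. Most edges of $G$ may run between bands, as they do in a large star. The optimum, however, uses few of these edges.

\begin{lemma}\label{lem:bands}
Given $C_0$, the expected number of edges of $G$ that lie inside a set of $P^*$ and join different bands is at most $(3m+8\,\OPT)/q$.
\end{lemma}

\begin{proof}
All degrees are taken in $G$. If the degrees of the ends of an edge differ by a factor of at most $q^2$, then their rounded logarithms differ by at most one. Such an edge joins different bands with probability at most $1/q$. These edges contribute at most $m/q$.

Consider an edge $uv$ inside $T\in P^*$ with $\deg v>q^2\deg u$. If $|T|\le(\deg v)/q$, charge it to $v$. A vertex $v$ receives at most $(\deg v)/q$ such charges, so they total at most $2m/q$.

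Otherwise $|T|>q\deg u$, and we charge the edge to $u$. In this case $u$ has at least $|T|-1-\deg u\ge|T|/2$ non-neighbors in $T$. Each of them costs $C^*$ at least $1/2$. So $C^*$ pays at least $(q\deg u)/4$ on pairs containing $u$, while $u$ receives at most $\deg u$ charges. These charges total at most $8\,\OPT/q$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $0<\eps\le1$ there are $d$ and $\zeta>0$ such that the following holds for every instance with probability constraints. \textsc{SampleCluster} returns a clustering of expected cost at most $(1+\eps)\OPT$. Its expected running time is $O(n^2)$, with a constant depending only on $\eps$ and $k_M(d,\zeta)$.

In particular, it is an $O(n^2)$-time approximation scheme on every expander-free class of majority graphs.
\end{theorem}

\begin{proof}
Condition on $C_0$. Unselect the isolated vertices of $G$ from $P^*$, which does not lower its value. Then split its sets along the parts found by the algorithm. The result is a union of selections, one in each part.

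The value drops by at most the number of edges of $G$ that this splitting separates. Lemma~\ref{lem:bands} bounds those between bands. By Lemma~\ref{lem:partition} and \eqref{eq:bands}, the number inside bands is at most $2\delta\sum_i|V_i|\Delta_i\le4m/q$.

On a part $B\subseteq V_i$, the expected error of Lemma~\ref{lem:dense} is at most $\xi|B|^2\le\delta\Delta_i|B|$. These errors sum to at most $2m/q$. Values add over the parts, and the isolated vertices collect their prizes in both solutions. Hence the selection $P$ of the algorithm satisfies
\[
E\big[\Phi_F(P^*)-\Phi_F(P)\mid C_0\big]\le(9m+8\,\OPT)/q.
\]
Now apply Lemma~\ref{lem:cores} and $E[\cost(C_0)]\le3\,\OPT$. The output $C$ satisfies
\[
E[\cost(C)]\le\Big(1+3\cdot10^5\eta+\frac{54}{\eta q}+\frac8q\Big)\OPT\le(1+\eps)\OPT.
\]

For the running time, take $d$ and $\zeta$ from Lemma~\ref{lem:partition} and put $k=k_M(d,\zeta)$. The cores, prizes, bands and completion take $O(n^2)$ time. Each $G[V_i]$ is an induced subgraph of $M$, so $k_{G[V_i]}(d,\zeta)\le k$. Thus every call to Lemma~\ref{lem:dense} has $\xi\in\{\delta,\delta/2,\dots,\delta/k\}$. The bands are disjoint and so are the parts, so the two subroutines take expected time $O(n^2)$ in total.
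\end{proof}

To apply Theorem~\ref{thm:main}, it is enough to find separators in subgraphs of bounded degree. A \emph{balanced separator} of an $s$-vertex graph is a vertex set whose removal leaves components of at most $2s/3$ vertices.

\begin{lemma}\label{lem:sep}
Let $\mathcal G$ be a class of graphs. Suppose that for every $d$ there are $c$ and $0<a<1$ such that every $s$-vertex induced subgraph of a member of $\mathcal G$, with maximum degree at most $d$, has a balanced separator of size at most $cs^a$. Then $\mathcal G$ is expander-free.
\end{lemma}

\begin{proof}
We use the recursion of \citet{LT}. In such a subgraph, remove balanced separators until all components have at most $k$ vertices. When a component of size $s'$ is split, charge $c(s')^{a-1}$ to each of its vertices. The charges to one vertex are bounded by a geometric series, so $O(csk^{a-1})$ vertices are removed.

For large $k$ the components cover at least $s/2$ vertices, and $O(dcsk^{a-1})$ edges leave them in total. If $k$ is large enough in terms of $a,c,d,\zeta$, some component $U$ has at most $\zeta|U|$ leaving edges.
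\end{proof}

An \emph{induced minor} is obtained by deleting vertices and contracting edges. A \emph{tripod} is a forest in which every component has at most three leaves.

\begin{theorem}\label{thm:prob}
Under probability constraints, \textsc{SampleCluster} is an $O(n^2)$-time approximation scheme in each of the following cases.
\begin{enumerate}
\item The majority graph excludes a fixed graph as an induced minor.
\item The majority graph is the intersection graph of connected subgraphs of a graph that excludes a fixed minor.
\item The majority graph is the intersection graph of balls of arbitrary radii in $\mathbb R^D$, for fixed $D\ge2$.
\item The majority graph excludes, as induced subgraphs, a fixed tripod and the line graph of a fixed tripod.
\end{enumerate}
\end{theorem}

\begin{proof}
Each class is closed under induced subgraphs. Consider a member with $s$ vertices and maximum degree at most $d$. It has at most $ds$ edges.

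In the first two cases it has a balanced separator whose size is at most a constant times the square root of its number of edges. This is proved by \citet{KL} for the first case and by \citet{Lee} for the second.

In the third case no point lies in more than $d+1$ balls. The theorem of \citet{MTTV} then gives a separator of size $O((d+1)^{1/D}s^{1-1/D})$ that leaves at most $(D+1)s/(D+2)$ vertices on each side. A constant number of applications gives a balanced separator.

In the fourth case the graph also excludes $K_{d+2}$ and $K_{d+1,d+1}$. By \citet{LR}, excluding a complete graph, a complete bipartite graph, a tripod and the line graph of a tripod as induced subgraphs bounds the treewidth. So there is a balanced separator of constant size.

In all cases Lemma~\ref{lem:sep} and Theorem~\ref{thm:main} apply.
\end{proof}

The first case includes chordal graphs, which exclude $C_4$ as an induced minor, and $P_t$-free graphs, which exclude $P_t$. Cographs are the case $t=4$. The second case includes all string graphs. Since Cluster Editing is APX-hard in general, the first case also settles every class closed under induced minors: the class of all graphs is the only one without a scheme.

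We turn to weights that come from a metric. The choice $\varphi(y)=\max\{0,1-y\}$ below gives instances with triangle inequality constraints. Threshold and Gaussian similarities are covered as well.

\begin{theorem}\label{thm:metric}
Let $w^+_{uv}=\varphi(\dist(u,v))$ and $w^-_{uv}=1-w^+_{uv}$, where $\varphi:[0,\infty)\to[0,1]$ is any non-increasing function. \textsc{SampleCluster} is an $O(n^2)$-time approximation scheme if the points lie in
\begin{enumerate}
\item a metric space of fixed doubling dimension $D$;
\item the shortest-path metric of an edge-weighted $K_h$-minor-free graph, for fixed $h$; or
\item hyperbolic space of fixed dimension.
\end{enumerate}
\end{theorem}

\begin{proof}
If $M$ has no edges, then $k_M(d,\zeta)=1$. Otherwise there is $\rho>0$ such that the edges of $M$ are exactly the pairs at distance at most $\rho$.

In the first case, take an induced subgraph of maximum degree at most $d$, and let $B_j$ be its graph ball of radius $j\ge1$ around some vertex. This set lies in a metric ball of radius $j\rho$, so it is covered by $(4j)^D$ balls of radius $\rho/2$. Each of them induces a clique. Hence $|B_j|\le(d+1)(4j)^D$. On the other hand, if more than $\zeta|B_j|$ edges leave $B_j$, then $|B_{j+1}|\ge(1+\zeta/d)|B_j|$. This exponential growth must fail at a radius bounded in terms of $d,\zeta,D$. So these majority graphs form an expander-free class.

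In the second case we may assume $h\ge4$. For each pair of points, subdivide the underlying graph at the midpoint of a shortest path between them. This creates no $K_h$ minor. The vertices within distance $\rho/2$ of a point induce a connected subgraph, and two such subgraphs meet exactly when their centers are adjacent in $M$. Theorem~\ref{thm:prob}(2) applies.

In the third case $M$ is the intersection graph of hyperbolic balls of radius $\rho/2$. These are Euclidean balls in the Poincar\'e model, so Theorem~\ref{thm:prob}(3) applies.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now show that two of the hypotheses above cannot be relaxed. Both proofs start from Maximum Independent Set in cubic graphs, which is APX-hard \citep{AKann}.

Let $R$ be a cubic graph with $N$ vertices and independence number $\alpha(R)\ge N/4$. For $\ell\ge0$ we build a graph $\Gamma_\ell$, whose edges we call \emph{links}. For each vertex $a$ of $R$ there are linked nodes $a$ and $a'$. For each edge $ab$ of $R$ there is a path on $2\ell+1$ new nodes, called a \emph{wire}, with one end linked to $a$ and the other to $b$. When $\ell=0$ the two ends coincide.

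Two nodes are \emph{near} if they are linked, or if they are wire ends linked to the same vertex of $R$. A partition of the nodes is \emph{admissible} if the nodes in each part are pairwise near. Its \emph{value} is the number of links inside parts.

\begin{lemma}\label{lem:gadget}
The maximum value of an admissible partition is $(\ell+1)|E(R)|+\alpha(R)$. From an admissible partition of value $(\ell+1)|E(R)|+s$, one can find an independent set of size at least $s$ in polynomial time.
\end{lemma}

\begin{proof}
Given an admissible partition, let $I$ be the set of vertices $a$ that share a part with $a'$. Such a part is exactly $\{a,a'\}$. On the path from $a$ to $b$ through their wire, the links inside parts form a matching. There are at most $\ell+1$ of them, and at most $\ell$ if $a,b\in I$. So the value is at most $(\ell+1)|E(R)|+|I|-|E(R[I])|$. Deleting one end of each edge of $R[I]$ gives the required independent set.

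Conversely, let $I$ be independent, and pair each $a\in I$ with $a'$. For each edge of $R$, choose an end $a\notin I$ and put the corresponding wire end in the part of $a$. Match the other $2\ell$ wire nodes consecutively. This partition is admissible and has value $(\ell+1)|E(R)|+|I|$.
\end{proof}

Each reduction below has three properties. Admissible partitions correspond to clusterings of cost $W-\beta\cdot\text{value}$, where $W$ does not depend on the partition and $\beta>0$ is a constant. Any clustering can be changed into one of these in polynomial time without raising its cost. Finally, $\OPT\le w^+(V)=O(N)$.

By Lemma~\ref{lem:gadget}, a $(1+\eps)$-approximation then gives an independent set of size $\alpha(R)-O(\eps N)=(1-O(\eps))\alpha(R)$. So these properties imply APX-hardness.

\begin{theorem}\label{thm:dichotomy}
Let $\mathcal F$ be a finite set of graphs. Consider instances with probability constraints whose majority graph has no induced subgraph in $\mathcal F$. If $\mathcal F$ contains a tripod and the line graph of a tripod, the problem has an $O(n^2)$-time approximation scheme. Otherwise it is APX-hard.
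\end{theorem}

\begin{proof}
The first statement is Theorem~\ref{thm:prob}(4). For the second, let $h\ge1$ bound the number of vertices of every graph in $\mathcal F$.

In $\Gamma_0$, replace each node of degree four by two adjacent nodes, each taking two of its links. Then replace every edge by a path of length $2h+2$. Call the result $\Sigma$. Every induced subgraph of $\Sigma$ on at most $h$ vertices is a tripod. Every such subgraph of the line graph of $\Sigma$ is the line graph of a tripod. So one of these two graphs, which we call $M$, has no induced subgraph in $\mathcal F$.

Cut in the middle each long path that came from a link. This partitions $M$ into connected \emph{blocks} of $O(h)$ vertices, one for each node of $\Gamma_0$. There is exactly one edge between the blocks of linked nodes, and there are no other edges between blocks. Define the weights by
\[
g_{uv}=\begin{cases}
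1&\text{for an edge of $M$ inside a block},\\
1/5&\text{for an edge of $M$ between blocks},\\
0&\text{for a non-edge inside a block or between blocks of near nodes},\\
-1&\text{otherwise}.
\end{cases}
\]
The majority graph is $M$. Pairs of the last kind have $w^+=0$, so $w^+(V)=O(N)$.

Suppose that a clustering splits a block, or joins one of its vertices to a vertex with $g=-1$. Make that block a cluster of its own. This gains at least $1$, loses at most $4/5$, and creates no new defect of either kind. After all defects are removed, the clustering corresponds to an admissible partition of $\Gamma_0$. Its gain is the number of edges inside blocks plus one fifth of the value. The three properties hold with $\beta=1/5$.
\end{proof}

\begin{theorem}\label{thm:euclid}
Weighted correlation clustering with $w^-_{uv}=\min\{1,\|x_u-x_v\|_2\}$ and $w^+_{uv}=1-w^-_{uv}$ is APX-hard when the dimension is part of the input.
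\end{theorem}

\begin{proof}
We place the nodes of $\Gamma_{50}$ at points $x_u=(y_u,z_u)$. Let $e_a$, for $a\in V(R)$, be orthonormal vectors, and put $y_a=y_{a'}=2e_a$. Space the nodes of the wire of $ab$ evenly along the segment from $2e_a$ to $2e_b$, including its endpoints. Near nodes satisfy $\|y_u-y_v\|^2\le0.0008$.

Let $t_{uv}=0.495$ for linked pairs and $t_{uv}=0.5$ for the other near pairs. Define a symmetric matrix with diagonal entries $1/7$, with entry
\[
\tfrac12\big(\tfrac27+\|y_u-y_v\|^2-t_{uv}^2\big)\in[0,\,0.021]
\]
for each near pair, and with zeros elsewhere. Each node is near at most four others. The matrix is therefore strictly diagonally dominant, so it is the Gram matrix of some vectors $z_u$.

Near pairs are now at distance exactly $t_{uv}$, and all other pairs are at distance at least $\sqrt{2/7}>0.53$. Thus $g=0.01$ on links, $g=0$ on other near pairs, and $g<-0.06$ elsewhere.

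A node has at most four links. If it shares a cluster with a node that is not near it, making it a singleton raises the gain. So every clustering can be made admissible, and then its gain is one hundredth of its value.

If $y_u$ and $y_v$ have disjoint supports, then $\|x_u-x_v\|\ge2$ and $w^+_{uv}=0$. This holds for all but $O(N)$ pairs, so $w^+(V)=O(N)$. The three properties hold with $\beta=1/100$. Rounding the coordinates to a sufficiently fine inverse-polynomial precision changes every cost by less than $1/N$, which does not affect the conclusion.
\end{proof}

\section{Conclusion}

Weighted correlation clustering has an approximation scheme, with running time linear in the size of the weight matrix, on every expander-free class of majority graphs. One combinatorial algorithm handles all such classes, including doubling and minor-free metrics and all graphs that exclude a fixed induced minor.

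For classes with finitely many forbidden induced subgraphs, the problem is APX-hard in every remaining case. Whether this holds for every hereditary class, under a suitable constructibility assumption, is open. It would also be useful to reduce the dependence on $\eps$, which we have not tried to optimize.

\end{document}
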